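# A Short Proof of Oblivious $\ell_1$-Subspace Embedding by Volume Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Magdon-Ismail and Gittens: an oblivious $\ell_1$-embedding of $A\in\mathbb R^{n\times d}$ with dimension $O(d\ln d)$ and distortion $O(d\ln d)$, or with dimension $d+O(d\ln^{1+\eta}d)$ and distortion $O((d\ln d)/\ln\ln d)$. We keep their construction, constants and failure probability. The proof consists of two tail bounds for a single vector and one comparison of volumes, which controls both dilation and contraction. It uses no Auerbach basis, no net and no negative dependence. It also lowers the two dimensions to $O(d\ln\ln d)$ and $d+O(d\ln^{\eta}d)$.

## 1 Introduction

A tall matrix $A\in\mathbb R^{n\times d}$ can be preconditioned for robust regression using a much shorter matrix $\tilde A$ that satisfies
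$$\alpha\|Ax\|_1\le\|\tilde Ax\|_1\le\beta\|Ax\|_1\qquad\text{for all }x\in\mathbb R^d.$$
The ratio $\beta/\alpha$ is the distortion. Magdon-Ismail and Gittens [7], following Wang and Woodruff [14], obtain $\tilde A$ by stacking an $\ell_2$-embedding on a sparse Cauchy sketch. The sketch multiplies each row of $A$ by a Cauchy variable and adds it to a random bucket. Their analyses rest on four tools.

- *An Auerbach basis*, with a tail bound for dependent Cauchy variables, controls dilation.
- *Negative dependence* shows that a dense vector puts substantial mass in many buckets.
- *A multiscale count* of large Cauchy variables bounds the contribution of those buckets from below.
- *A net*, whose mesh is dictated by the worst-case dilation, extends the lower bound to the subspace.

We replace these tools by two observations.

The first concerns the passage from one vector to a subspace. If the sketch is likely to behave well on each fixed vector, then the vectors on which it behaves badly are likely to have small volume. In that case every unit vector $y$ of the subspace can be written as
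$$y=(y+z)-z$$
with both terms well behaved. Taking $z$ from a large ball, of radius $d$, bounds the dilation. Taking $z$ from a small ball bounds the contraction.

The second concerns one vector. The norm of its sketch has the distribution of $\sum_i|y_i|\,|X_{h(i)}|$, where $h(i)$ is the bucket of coordinate $i$ and $X_j$ is a Cauchy variable attached to bucket $j$. Given the $X_j$, these summands are independent. The lower tail can therefore be bounded without studying the bucket masses.

### 1.1 Notation

The matrix $A$ is fixed and has rank $d$, and $V\subseteq\mathbb R^n$ is its range. We write $[k]=\{1,\dots,k\}$. A parameter $t$ controls the failure probability, and $\lambda=\ln(td)$.

Let $h(1),\dots,h(n)$ be uniform on $[r]$ and let $C_1,\dots,C_n$ be standard Cauchy variables, all independent. The sparse Cauchy sketch $S\in\mathbb R^{r\times n}$, called $\Pi_2^{\mathsf T}$ in [7], is
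$$(Sy)_j=\sum_{i:\,h(i)=j}C_iy_i .$$

## 2 Our Results

### 2.1 Oblivious $\ell_2$-Subspace Embedding

Let the columns of $U$ be an orthonormal basis of $V$. A matrix $\Pi$ is an *$\varepsilon$-JLT* for $U$ if $\|I-U^{\mathsf T}\Pi\Pi^{\mathsf T}U\|_2\le\varepsilon$. The following fact from [7] supplies the first block of the embedding.

**Theorem 2.1 ($\ell_2$-Embedding into $\mathbb R^d$).** *If $\Pi$ is an $\varepsilon$-JLT for $U$ and $\tilde A_1=(A^{\mathsf T}\Pi\Pi^{\mathsf T}A)^{1/2}$, then for all $x\in\mathbb R^d$,*
$$(1-\varepsilon)\|Ax\|_2^2\le\|\tilde A_1x\|_2^2\le(1+\varepsilon)\|Ax\|_2^2 .$$

**Comments.** From now on, $\tilde A_1$ may be any $d\times d$ matrix satisfying
$$\tfrac12\|Ax\|_2\le\|\tilde A_1x\|_2\le\tfrac32\|Ax\|_2\qquad\text{for all }x. \tag{1}$$
A $\frac12$-JLT provides one. As in [7], probabilities refer to the draw of $S$, with (1) given.

### 2.2 Oblivious $\ell_1$-Subspace Embedding

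The embedding of [7] is
$$\tilde A=\begin{bmatrix}\sqrt d\,\lambda\,\tilde A_1\\ SA\end{bmatrix}\in\mathbb R^{(d+r)\times d}.$$

**Theorem 2.2 ($\ell_1$-Embedding into $\mathbb R^{d+r}$).** *Let $d,t\ge10$ and $1\le M\le\lambda^{1/3}$, and suppose that*
$$32Md\ln(t\lambda)\le r\le(td)^2 .$$
*With probability at least $1-2/t$, every $x\in\mathbb R^d$ satisfies*
$$\frac{1+\ln M}{64}\,\|Ax\|_1\le\|\tilde Ax\|_1\le\frac{63}{20}\,td\ln(td)\,\|Ax\|_1 .$$

Since $\ln(t\lambda)\le2\lambda$, the lower bound on $r$ holds whenever $r\ge64Md\lambda$. The choices $M=1$ and $M=\lambda^{1/q}$ therefore give the main theorem of [7] (Theorem 6.17 there, summarized there as Theorem 2.3).

**Corollary 2.3 (Magdon-Ismail and Gittens).** *Let $d,t\ge10$ and $r\le(td)^2$. In each case below, with probability at least $1-2/t$, the inequalities hold for all $x\in\mathbb R^d$.*

*(i) For $r\ge80d\ln(td)$,*
$$\frac1{64}\|Ax\|_1\le\|\tilde Ax\|_1\le\frac{63}{20}td\ln(td)\|Ax\|_1 .$$

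*(ii) For $q\ge3$ and $r\ge100d\ln^{1+1/q}(td)$,*
$$\frac{\ln\ln(td)}{64q}\|Ax\|_1\le\|\tilde Ax\|_1\le\frac{63}{20}td\ln(td)\|Ax\|_1 .$$

**Comments.** Theorem 2.2 needs fewer rows than the corollary. For constant $t$, taking $M=1$ gives distortion $O(d\ln d)$ with $r=O(d\ln\ln d)$. For fixed $0<\eta\le\frac13$, taking $M=\lambda^{\eta/2}$ gives distortion $O((d\ln d)/\ln\ln d)$ with $r=O(d\ln^\eta d)$. The hypothesis $td\ge q^{1.17}$ of [7] is not needed.

The condition $r\le(td)^2$ is omitted from the statement in [7], but is used in its proof (Lemmas 6.15 and 6.16). Some upper limit on $r$ is necessary. If $n=r$ and the first column of $A$ is all ones, then Lemma 5.2 below, with $\rho=r$ and $M=\sqrt r$, gives $\|\tilde Ae_1\|_1\ge\frac{\ln r}{32}\|Ae_1\|_1$ with probability tending to $1$ as $r\to\infty$.

## 3 Related Work

**Related work for $\ell_1$-embeddings.** Sohler and Woodruff [12] analyzed dense Cauchy sketches using an Auerbach basis and a net. The tail bound for dependent Cauchy variables used in later analyses appears in [2]. The sparse sketch $S$ is due to Meng and Mahoney [9]. Wang and Woodruff [14] paired it with an $\ell_2$-embedding and simplified its analysis using negative dependence [3].

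The closest proofs to ours are those in [14] and [7]. We retain their division of labor: the $\ell_2$ block handles sparse vectors, and $S$ handles dense ones. There is also a dilation bound without an Auerbach basis in [14], for a dense sketch with doubly exponentially many rows. Later work on other sketches and parameter ranges uses $\ell_1$-leverage scores, weight classes and nets [6, 10], or well-conditioned spanning sets [15].

**Related work for the method.** The pigeonhole step in Lemma 5.3 is the one behind Steinhaus's theorem on difference sets [13] and the self-correction of linear functions [1]. Deducing uniform lower bounds from averages also has precedents. Klartag [4] and Klartag and Vershynin [5] bound diameters of sections of convex bodies using volumes and mean norms. Oliveira [11] replaces nets by PAC-Bayesian smoothing. We are not aware of an earlier use of such an argument for Cauchy subspace embeddings.

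Lemma 5.1 is the classical truncation argument from the weak law of large numbers. Inequality (6) is the one underlying Maurer's lower tail bound [8].

## 4 Proofs: $\ell_2$-Embedding

*Proof of Theorem 2.1.* Write $Ax=Uv$, so that $\|v\|_2=\|Ax\|_2$. Then
$$\left|\|Ax\|_2^2-\|\tilde A_1x\|_2^2\right|=\left|v^{\mathsf T}(I-U^{\mathsf T}\Pi\Pi^{\mathsf T}U)v\right|\le\varepsilon\|Ax\|_2^2.\qquad\blacksquare$$

## 5 Proofs: $\ell_1$-Embedding

Throughout this section $d,t\ge10$, so $\lambda>4.6$. Put
$$K=\tfrac75\,t\lambda,\qquad L=\frac{1+\ln M}{64}.$$

### 5.1 Preliminary Tools: Tail Bounds and Volumes

Let $X_1,\dots,X_r$ be independent standard Cauchy variables, independent of $h$. Fix $y\in\mathbb R^n$ and put $\gamma_j=\sum_{i:h(i)=j}|y_i|$. Conditioning on $h$ and using the $1$-stability of the Cauchy distribution gives the equality in distribution
$$\|Sy\|_1\ \sim\ \sum_{j\in[r]}\gamma_j|X_j|\ =\ \sum_{i\in[n]}|y_i|\,|X_{h(i)}| . \tag{2}$$
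We use the first sum for the upper tail and the second for the lower tail. Since $\mathbb P[|X_j|>v]=\frac2\pi\arctan\frac1v$ for $v>0$, we also have
$$\frac1{2\max(1,v)}\le\mathbb P[|X_j|>v]\le\frac2{\pi v}. \tag{3}$$

**Lemma 5.1 (Upper Tail).** *If $r\le(td)^2$, then for each fixed $y$,*
$$\mathbb P\big[\|Sy\|_1>K\|y\|_1\big]\le\frac3{8t}.$$

*Proof.* Assume $\|y\|_1=1$ and condition on $h$. Let $W=\sum_j\min(\gamma_j|X_j|,K)$, a sum of independent terms. If $\sum_j\gamma_j|X_j|>K$, then $W\ge K$. By (3),
$$T(v):=\sum_j\mathbb P[\gamma_j|X_j|>v]\le\min\Big(r,\frac2{\pi v}\Big).$$
Both $r$ and $K$ are at most $(td)^2$, so $\ln(rK)\le4\lambda$. Splitting the integral at $v=1/r$ gives
$$\mathbb EW=\int_0^KT(v)\,dv\le1+\frac2\pi\ln(rK)\le3\lambda\le\frac K4 . \tag{4}$$
Bounding each variance by the second moment gives
$$\operatorname{Var}W\le\int_0^K2v\,T(v)\,dv\le\frac{4K}\pi . \tag{5}$$
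By (4), (5) and Chebyshev's inequality, $\mathbb P[W\ge K]\le64/(9\pi K)$. This is at most $3/(8t)$ because $K>6.4t$. $\blacksquare$

Call a vector $y$ *$\rho$-dense* if $\sqrt\rho\,\|y\|_2\le\|y\|_1$.

**Lemma 5.2 (Lower Tail).** *Let $M\ge1$ and $0<\rho\le r$. For each fixed $\rho$-dense $y$,*
$$\mathbb P\big[\|Sy\|_1<4L\|y\|_1\big]\le e^{-\rho/(8M)} .$$

*Proof.* For a bounded random variable $\xi\ge0$, the inequality $e^{-\xi}\le1-\xi+\xi^2/2$ gives
$$\mathbb Ee^{-\xi}\le\exp\big(-\mathbb E\xi+\tfrac12\mathbb E\xi^2\big). \tag{6}$$
Assume $\|y\|_1=1$. Put $Z_j=\min(|X_j|,M)$ and $s=\rho/M$. By (3),
$$m:=\mathbb EZ_j=\int_0^M\mathbb P[|X_j|>v]\,dv\ge\frac{1+\ln M}2=32L .$$

Condition on the $X_j$. The variables $s|y_i|Z_{h(i)}$ are then independent, and applying (6) to each gives
$$\mathbb E_h\exp\Big(-s\sum_i|y_i|Z_{h(i)}\Big)\le\exp\Big(-\frac1r\sum_j\big(sZ_j-\tfrac12s^2\|y\|_2^2Z_j^2\big)\Big)\le\prod_j\exp\Big(-\frac{sZ_j}{2r}\Big).$$
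The last step uses $s\|y\|_2^2Z_j\le\rho\|y\|_2^2\le1$.

Now average over the $X_j$. The factors on the right are independent. Since $sZ_j/(2r)\le\frac12$, inequality (6) bounds the mean of each by $\exp(-3sm/(8r))$. Hence, by (2),
$$\mathbb Ee^{-s\|Sy\|_1}\le e^{-3sm/8}.$$
Markov's inequality gives $\mathbb P[\|Sy\|_1<m/8]\le e^{-sm/4}$. The lemma follows from $m/8\ge4L$ and $m\ge\frac12$. $\blacksquare$

The next lemma is our only passage from fixed vectors to all vectors. A random set here is one whose indicator is jointly measurable in the point and the outcome. The sets we use have this property, since they are defined by inequalities between continuous functions of the point and $S$.

**Lemma 5.3 (Volume Comparison).** *Let $D\subset V$ be compact and convex, with positive $d$-dimensional volume, and let $\delta>0$. Let $E,F\subseteq V$ be random sets, possibly dependent, such that $\mathbb P[z\in E]\le p$ and $\mathbb P[z\in F]\le p'$ for each $z\in V$. Then, except with probability at most*
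$$p+p'(1+1/\delta)^d,$$
*for every $y\in D$ there is a $z\in\delta D$ with $z\notin E$ and $y+z\notin F$.*

*Proof.* Normalize volume on $V$ so that $\operatorname{vol}(\delta D)=1$, and let
$$Y=\operatorname{vol}(E\cap\delta D)+\operatorname{vol}\big(F\cap(1+\delta)D\big).$$
By Markov's inequality and Fubini's theorem, $\mathbb P[Y\ge1]\le\mathbb EY\le p+p'(1+1/\delta)^d$.

Suppose $Y<1$, and take any $y\in D$. Convexity gives $y+\delta D\subseteq(1+\delta)D$. So the points $z\in\delta D$ with $z\in E$ or $y+z\in F$ have total volume at most $Y$, and they cannot cover $\delta D$. $\blacksquare$

### 5.2 Proof of Theorem 2.2: $\ell_1$-Embedding

Write $y=Ax$. By homogeneity it suffices to consider $\|y\|_1=1$. Using (1) and $\|v\|_2\le\|v\|_1\le\sqrt d\|v\|_2$ for $v\in\mathbb R^d$, we get
$$\tfrac12\sqrt d\,\lambda\|y\|_2+\|Sy\|_1\ \le\ \|\tilde Ax\|_1\ \le\ \tfrac32d\lambda+\|Sy\|_1 . \tag{7}$$
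Set $\rho=32Md\ln(t\lambda)\le r$, and define the exceptional sets
$$E=\{z\in V:\|Sz\|_1>K\|z\|_1\},\qquad F=\{z\in V: z\text{ is }\rho\text{-dense and }\|Sz\|_1<4L\|z\|_1\}.$$
By Lemmas 5.1 and 5.2, each $z\in V$ satisfies
$$\mathbb P[z\in E]\le\frac3{8t},\qquad\mathbb P[z\in F]\le(t\lambda)^{-4d}.$$

**Dilation.** Apply Lemma 5.3 to the unit $\ell_1$-ball of $V$, with $\delta=d$ and with $E$ in the role of both sets. The failure probability is at most $(1+e)\frac3{8t}\le\frac3{2t}$.

Outside the failure event, every unit vector $y\in V$ has a $z\in V$ with $\|z\|_1\le d$ and $z,\,y+z\notin E$. Therefore
$$\|Sy\|_1\le\|S(y+z)\|_1+\|Sz\|_1\le(2d+1)K\le3td\lambda .$$
Since $\frac32d\lambda\le\frac3{20}td\lambda$, (7) gives $\|\tilde Ax\|_1\le\frac{63}{20}td\lambda$.

**Contraction.** Apply Lemma 5.3 to $E$ and $F$, with
$$D=\Big\{y\in V:\ \|y\|_1\le1,\ \|y\|_2\le\frac1{2\sqrt\rho}\Big\},\qquad\delta=\frac1{64K}<\frac13 .$$
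Here $1+1/\delta\le90t\lambda\le(t\lambda)^3$, so the failure probability is at most $\frac3{8t}+(t\lambda)^{-d}\le\frac1{2t}$. Outside the failure event, consider any $y\in V$ with $\|y\|_1=1$.

If $y\notin D$, then $\|y\|_2>1/(2\sqrt\rho)$ and the $\ell_2$ block suffices. By (7), together with $\rho\le64Md\lambda$ and $\lambda\ge M^3$,
$$\|\tilde Ax\|_1\ge\frac{\sqrt d\,\lambda}{4\sqrt\rho}\ge\frac1{32}\sqrt{\frac\lambda M}\ge\frac M{32}\ge L .$$

If $y\in D$, choose $z\in\delta D$ with $z\notin E$ and $y+z\notin F$. The vector $y+z$ is $\rho$-dense, because
$$\sqrt\rho\,\|y+z\|_2\le\frac{1+\delta}2\le\frac23\le1-\delta\le\|y+z\|_1 .$$
By (7) and the definitions of $E$ and $F$,
$$\|\tilde Ax\|_1\ge\|Sy\|_1\ge\|S(y+z)\|_1-\|Sz\|_1\ge\frac83L-K\delta=\frac83L-\frac1{64}\ge L .$$

The two failure probabilities add up to at most $2/t$, which proves the theorem. $\blacksquare$
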